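# Optimal Algorithms for Online Convex Optimization without a Lipschitz Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Online Convex Optimization (OCO) with costs that have bounded range but may have arbitrarily large gradients. The decision set $\mathcal X\subset\mathbb R^d$ lies between two concentric balls whose radii have ratio $\kappa$. Over $T$ rounds, the known regret bounds for general sets are $O(\sqrt{dT\log T})$ and $O(\sqrt\kappa\,T^{3/4})$. We show that, for $\kappa,d\ge2$, the minimax regret is

$$\Theta\Big(\min\big\{T,\ \sqrt{dT},\ d^{1/4}\sqrt{\kappa T},\ (\kappa T)^{2/3}\big\}\Big),$$

with no logarithmic gap. This also determines the sample complexity of range-bounded stochastic convex optimization. We further give a projection-free algorithm that makes one linear optimization call per round and has regret $O(\kappa T^{3/4})$, where the standard reduction gives $O(\sqrt\kappa\,T^{7/8})$. In high dimension, its regret is optimal for every number of calls per round.

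Our approach treats a steep gradient as the violation of an adversarial constraint that the centre of $\mathcal X$ always satisfies. A regret decomposition inequality then bounds the regret and the total size of the gradients together.

## 1 Introduction

In Online Convex Optimization, a learner picks an action $x_t$ from a compact convex set $\mathcal X\subset\mathbb R^d$ on each round $t$. An adaptive adversary then picks a convex cost $f_t:\mathcal X\to\mathbb R$, and the learner observes a subgradient $\nabla f_t(x_t)$. Performance is measured by

$$\mathrm{Regret}_T=\sum_{t=1}^T f_t(x_t)-\min_{x^\star\in\mathcal X}\sum_{t=1}^T f_t(x^\star).$$

Most of the theory assumes that the costs share a Lipschitz constant (Zinkevich, 2003). We assume only that each cost varies by at most $M$ over $\mathcal X$, and call this problem *range-bounded* OCO. It allows arbitrarily sharp penalties near the boundary of $\mathcal X$ and, after a slight shrinking of the set, logarithmic losses. The geometry enters through the *asphericity* $\kappa=R/r$, where $r\mathcal B\subseteq\mathcal X\subseteq R\mathcal B$ and $\mathcal B$ is the Euclidean unit ball.

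For a single fixed function, the Lipschitz assumption is known to be unnecessary: $O(\kappa^2/\alpha^2)$ subgradient queries give error $\alpha M$ (Nemirovski and Yudin, 1983; Renegar, 2016). The online and stochastic problems are less well understood. Feldman (2016) showed that empirical risk minimization can fail for range-bounded costs even in two dimensions. To the best of our knowledge, only two guarantees are available for general sets.

The first is the $O(M\sqrt{dT\log T})$ regret of continuous exponential weights (Narayanan and Rakhlin, 2010; Bubeck, 2011). The second comes from an observation of Flaxman et al. (2005): the costs are $M/(\gamma r)$-Lipschitz on $(1-\gamma)\mathcal X$, and restricting to this set adds at most $\gamma MT$ to the regret. Tuning $\gamma$ gives $O(M\sqrt\kappa\,T^{3/4})$ for online gradient descent. It gives $O(M\sqrt\kappa\,T^{7/8})$ for the projection-free Online Conditional Gradient (OCG) algorithm of Hazan and Kale (2012). These results leave open whether the logarithm is needed, whether $\sqrt T$ regret is possible independently of the dimension, and what can be achieved without projections.

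We answer these questions with an idea from the work of Sarkar et al. (2026) on projection-free learning with adversarial constraints, which builds on Sinha and Vaze (2024). Their surrogate costs have Lipschitz constants that are generated by the learner's own constraint violations. They use an OCG subroutine whose regret is expressed through these realized constants, and they bound the violations by that same regret.

Our problem has no constraints, but its gradient sizes also depend on the learner's actions, since a bounded convex function can be steep only near the boundary. We turn steepness into a constraint violation and close the same loop. Table 1 and Appendix A give a fuller comparison with earlier work.

### 1.1 Our contributions

Define

$$\mathcal R(T,d,\kappa)=\min\big\{T,\ \sqrt{dT},\ d^{1/4}\sqrt{\kappa T},\ (\kappa T)^{2/3}\big\}.\tag{1}$$

1. We give a deterministic policy that makes $m$ linear optimization calls per round and has regret at most $13M\max\{(\kappa T)^{2/3},\ \kappa T^{3/4}m^{-1/4}\}$ (Theorem 3.3). This lowers the dimension-free exponent from $7/8$ to $3/4$ with one call per round, and from $3/4$ to $2/3$ with projections.
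2. We give a multi-scale Follow-the-Regularized-Leader (FTRL) policy with regret $O(M\sqrt{dT})$ on every convex body. A second version has regret $O(Md^{1/4}\sqrt{\kappa T})$ (Theorem 4.3).
3. We prove an $\Omega(M\mathcal R(T,d,\kappa))$ lower bound, valid even for fully revealed i.i.d. costs (Theorem 5.1). It follows that the sample complexity of reaching expected excess risk $\alpha M$ is $\Theta(\min\{d,\ \kappa\sqrt d,\ \kappa^2/\alpha\}/\alpha^2)$.
4. We show that the bound in item 1 is tight in high dimension, also for randomized learners (Theorem 5.3).

## 2 Preliminaries: Adaptive Subroutines

We rescale so that $M=r=1$. Thus $\mathcal B\subseteq\mathcal X\subseteq\kappa\mathcal B$, and all regret bounds are in units of $M$. Let $h(g)=\max_{y\in\mathcal X}\langle g,y\rangle$ be the support function of $\mathcal X$.

Call a vector $g$ *admissible at* $x\in\mathcal X$ if $\langle g,y-x\rangle\le1$ for all $y\in\mathcal X$. Any subgradient at $x$ of a convex function with range at most $1$ is admissible, and so is its multiple by any number in $[0,1]$. An admissible vector satisfies

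$$\|g\|\le h(g)\le 1+\langle g,x\rangle.\tag{2}$$

Our policies pass linear surrogate costs $\hat f_t(x)=\langle\nabla_t,x\rangle$ to a subroutine, with $\nabla_t$ admissible at $x_t$. The subroutine's regret is

$$\mathrm{Regret}'_T=\max_{u\in\mathcal X}\sum_{t=1}^T\langle\nabla_t,x_t-u\rangle.$$

The sum of the gradient sizes will turn out to be $O(T)$, while the largest one may be polynomial in $T$. We therefore need subroutines that adapt to the sum.

### 2.1 Online Conditional Gradient with an adaptive retreat

OCG follows the FTRL iterates approximately. Its usual analysis multiplies the tracking error by the current gradient norm, and a burst of steep costs makes both factors large at once. Algorithm 1 maintains an upper bound $e_t$ on the tracking error and retreats towards the origin by a matching amount. By (2), the gain from retreating grows with $\|\nabla_t\|$, and it cancels the product.

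> **Algorithm 1: OCG with an adaptive retreat**
>
> **Parameters:** $\eta>0$, $\sigma\in(0,1]$, number of calls $m\ge1$.
>
> Set $z_1=0$ and $b_1=0$. For $t=1,\dots,T$:
>
> 1. Set $e_t=2\kappa\sqrt\sigma+b_t$ and play $x_t=z_t/(1+e_t)$.
> 2. Receive $\nabla_t$. Let $F_t(x)=\eta\sum_{\tau\le t}\langle\nabla_\tau,x\rangle+\frac12\|x\|^2$.
> 3. Starting from $z=z_t$, repeat $m$ times: compute $v\in\arg\min_{x\in\mathcal X}\langle\nabla F_t(z),x\rangle$ and set $z\leftarrow(1-\sigma)z+\sigma v$.
> 4. Set $z_{t+1}=z$ and $b_{t+1}=(1-\sigma/2)^m(b_t+\eta\|\nabla_t\|)$.

**Theorem 2.1.** *If each $\nabla_t$ is admissible at $x_t$, then Algorithm 1 satisfies*

$$\mathrm{Regret}'_T\le\frac{\kappa^2}{2\eta}+2\kappa\sqrt\sigma\,T+\frac\eta2\sum_{t=1}^T\|\nabla_t\|^2+\frac{2\eta}{m\sigma}\sum_{t=1}^T\|\nabla_t\|.$$

The proof is in Appendix B.

**Remark 2.2.** If projections are available, one can take $z_t=\arg\min_{\mathcal X}F_{t-1}$ and $e_t=0$. The second and fourth terms then disappear.

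## 3 Projection-free Range-bounded OCO

**Assumption 3.1 (Bounded range).** Each $f_t$ is convex, has a subgradient at every point of $\mathcal X$, and satisfies $f_t(x)-f_t(y)\le1$ for all $x,y\in\mathcal X$.

The existence of subgradients is not a restriction. For $T\ge2$ one can work on $(1-1/T)\mathcal X$, which lies in the interior of $\mathcal X$ and has the same asphericity. This adds at most $1$ to the regret.

**Assumption 3.2 (Linear optimization oracle).** In this section, the learner knows that $\mathcal B\subseteq\mathcal X\subseteq\kappa\mathcal B$. Its only other access to $\mathcal X$ is an oracle that returns a minimizer of a given linear function.

### 3.1 Algorithm design and analysis

Let $N$ denote either the Euclidean norm or the support function $h$. Our policy clips each subgradient at a level $C$, measured by $N$, and passes it to a subroutine.

> **Algorithm 2: Range-bounded OCO**
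>
> **Parameters:** size function $N$, clipping level $C>0$, a subroutine.
>
> For $t=1,\dots,T$:
>
> 1. Play the subroutine's action $x_t$ and observe $\nabla f_t(x_t)$.
> 2. Set $c_t=C/\max\{C,N(\nabla f_t(x_t))\}$.
> 3. Pass $\nabla_t=c_t\nabla f_t(x_t)$ to the subroutine.

**Theorem 3.3.** *Let $\epsilon=\max\{(\kappa^2/T)^{1/3},\ \kappa/(mT)^{1/4}\}$. If $\epsilon\le1$, run Algorithm 2 with $N=\|\cdot\|$ and $C=1/\epsilon$, using Algorithm 1 with $\eta=\kappa^2/(\epsilon T)$ and $\sigma=\epsilon^2/\kappa^2$. Otherwise, play the origin. Then*

$$\mathrm{Regret}_T\le13\max\Big\{(\kappa T)^{2/3},\ \frac{\kappa T^{3/4}}{m^{1/4}}\Big\}.$$

*Each round uses at most $m$ oracle calls and $O(md)$ further arithmetic operations.*

The next two subsections prove the theorem.

### 3.2 The regret decomposition inequality

Define the queue $Q(t)=Q(t-1)+N(\nabla_t)$ with $Q(0)=0$, and the affine constraint function

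$$\gamma_t(x)=N(\nabla_t)-1+\langle\nabla_t,x-x_t\rangle.$$

By (2), $\gamma_t(0)\le0$ on every round, so the origin is a feasible benchmark. The learner's constraint value is $\gamma_t(x_t)=N(\nabla_t)-1$. Since $\gamma_t$ and $\hat f_t$ have the same gradient,

$$Q(T)-T\le\sum_{t=1}^T\big(\gamma_t(x_t)-\gamma_t(0)\big)\le\mathrm{Regret}'_T.\tag{3}$$

For the costs, convexity and Assumption 3.1 give

$$f_t(x_t)-f_t(x^\star)\le c_t\langle\nabla f_t(x_t),x_t-x^\star\rangle+(1-c_t).$$

If $c_t<1$, then $N(\nabla_t)=C$. Hence $1-c_t\le N(\nabla_t)/C$ on every round, and

$$\mathrm{Regret}_T\le\mathrm{Regret}'_T+Q(T)/C.\tag{4}$$

When $N=h$, inequalities (3) and (4) need only $0\in\mathcal X$. The two balls play no role.

**Lemma 3.4.** *If $\mathrm{Regret}'_T\le\beta\,(T+Q(T))$ for some $\beta\ge0$, then $\mathrm{Regret}_T\le(4\beta+3/C)\,T$.*

*Proof.* If $\beta>1/2$, the claim follows from $\mathrm{Regret}_T\le T$. Otherwise (3) gives $Q(T)\le T+(T+Q(T))/2$, so $Q(T)\le3T$. Substitute this into the hypothesis and into (4). ∎

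### 3.3 Regret bound

Theorem 3.3 is trivial for $\epsilon>1$. For $\epsilon\le1$, apply Theorem 2.1 with $\|\nabla_t\|^2\le\|\nabla_t\|/\epsilon$:

$$\mathrm{Regret}'_T\le\frac{\epsilon T}2+2\epsilon T+\Big(\frac{\kappa^2}{2\epsilon^2T}+\frac{2\kappa^4}{m\epsilon^3T}\Big)Q(T)\le\frac{5\epsilon}2\,\big(T+Q(T)\big).$$

The last step uses $\epsilon^3\ge\kappa^2/T$ and $\epsilon^4\ge\kappa^4/(mT)$. Lemma 3.4 now gives $\mathrm{Regret}_T\le13\epsilon T$. ∎

The bound $13(\kappa T)^{2/3}$ is reached once $m\ge\kappa^{4/3}T^{1/3}$. By Remark 2.2, it is also reached with one projection per round.

**Remark 3.5 (Logarithmic losses).** Let $f_t(x)=-\log(1+\langle a_t,x\rangle)$, where we assume only that $1+\langle a_t,x\rangle\ge0$ on $\mathcal X$. Then $\|a_t\|\le1$, so the range of $f_t$ on $(1-1/T)\mathcal X$ is at most $\log(T(1+\kappa))$. For $T\ge2$, restricting to this set costs at most $-T\log(1-1/T)\le2$. One oracle call per round therefore gives regret $O(\kappa T^{3/4}\log(\kappa T))$ for portfolio selection over $\mathcal X$, with no positive lower bound on the returns.

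## 4 A Multi-scale FTRL Algorithm

We now drop Assumption 3.2 and obtain the two dimension-dependent terms of (1). By the proof of Lemma 3.4, gradients of size about $A$ should occur on only $O(T/A)$ rounds. We use one regularizer for each dyadic size and weight it in proportion to $1/A$. The ranges of these regularizers grow only logarithmically in $A$, so their weighted sum converges and no $\log T$ factor appears.

### 4.1 Potentials for a single scale

Let $K\ge8e$ be the absolute constant of Lemma C.1.

**Definition 4.1.** A differentiable convex function $\Phi:\mathbb R^d\to\mathbb R$ with $\Phi(0)=0$ is an *$(A,P)$-potential for $N$* if the following hold.

(i) $\Phi(\theta)\ge\langle\theta,u\rangle-P$ for all $\theta\in\mathbb R^d$ and $u\in\mathcal X$.

(ii) Whenever $x=\nabla\Phi(\theta)$ lies in $\mathcal X$, $g$ is admissible at $x$, $N(g)\le A$, and $0\le\lambda\le1/K$,

$$\Phi(\theta-\lambda g)-\Phi(\theta)+\lambda\langle g,x\rangle\le K^2\lambda^2/2.$$

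**Lemma 4.2.** *Let $A>0$.*

*(a) If the centroid of $\mathcal X$ is the origin, there is an $(A,\ d\log(1+A))$-potential for $h$.*

*(b) If $\mathcal X\subseteq\kappa\mathcal B$, there is an $\big(A,\ \frac d2+\frac d2\log(1+A^2\kappa^2/d)\big)$-potential for $\|\cdot\|$.*

Both potentials are constructed in Appendix C.2.

### 4.2 Algorithm and regret

The policy has two versions.

- **Version (a).** Translate $\mathcal X$ so that its centroid is the origin. Set $N=h$ and $A_0=1$. For $j\ge0$, let $\Phi_j$ be the potential of Lemma 4.2(a) with $A=2^j$.
- **Version (b).** Set $N=\|\cdot\|$ and $A_0=\sqrt d/\kappa$. Let $\Phi_0(\theta)=\|\theta\|^2/(2A_0^2)$. For $j\ge1$, let $\Phi_j$ be the potential of Lemma 4.2(b) with $A=2^jA_0$.

Let $\psi_j$ be the convex conjugate of $\Phi_j$.

> **Algorithm 3: Multi-scale FTRL**
>
> **Parameters:** $\epsilon=\sqrt{d/(A_0T)}$, $\eta=\epsilon A_0$, $C=1/(2K\epsilon)$, $J=\max\{0,\lceil\log_2(C/A_0)\rceil\}$.
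>
> On round $t$, play a minimizer over $\mathcal X$ of
> $$F_{t-1}(x)=\eta\sum_{\tau<t}\langle\nabla_\tau,x\rangle+\sum_{j=0}^J2^{-j}\psi_j(x).$$

**Theorem 4.3.** *Under Assumption 3.1, Algorithm 2 with subroutine Algorithm 3 satisfies*

$$\mathrm{Regret}_T\le5K^2\sqrt{dT}\quad\text{in version (a)},\qquad \mathrm{Regret}_T\le5K^2d^{1/4}\sqrt{\kappa T}\quad\text{in version (b)}.$$

The proof is in Appendix C.3. Algorithm 3 needs only one subgradient per round, but its regularizers involve integrals of log-concave functions. We make no claim about its running time.

## 5 Lower Bounds

In the stochastic problem, a learner sees $T$ independent functions drawn from an unknown distribution with mean function $F$, and outputs $\hat x\in\mathcal X$. Its excess risk is $F(\hat x)-\min_{\mathcal X}F$. By convexity, the average of an online learner's actions has expected excess risk at most $\mathbb E\,\mathrm{Regret}_T/T$.

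**Theorem 5.1.** *Let $\kappa\ge2$, $d\ge2$ and $T\ge1$. There is a convex body with $\mathcal B\subseteq\mathcal X\subseteq\kappa\mathcal B$ on which every learner has expected excess risk at least $\mathcal R(T,d,\kappa)/(60T)$ for some distribution over costs satisfying Assumption 3.1. Hence every online learner has expected regret at least $\mathcal R(T,d,\kappa)/60$ on some i.i.d. sequence. This holds even if $\mathcal X$ is known and the costs are fully revealed.*

The proof is in Appendix D.1. Together with Theorems 3.3 and 4.3, it gives our main result.

**Corollary 5.2.** *Let $\kappa,d\ge2$. In the worst case over bodies with $\mathcal B\subseteq\mathcal X\subseteq\kappa\mathcal B$, the minimax regret is $\Theta(\mathcal R(T,d,\kappa))$. For $\alpha<1/60$, the number of samples needed for expected excess risk $\alpha$ is*

$$\Theta\Big(\min\Big\{\frac d{\alpha^2},\ \frac{\kappa\sqrt d}{\alpha^2},\ \frac{\kappa^2}{\alpha^3}\Big\}\Big).$$

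Thus the dimension-free stochastic rate is $\alpha^{-3}$, whereas $\alpha^{-2}$ suffices for a fixed function.

For the oracle model, an *$m$-call learner* is a possibly randomized learner that obeys Assumption 3.2 and makes at most $m$ calls before each action. On every instance, its actions must lie in $\mathcal X$ almost surely.

**Theorem 5.3.** *There is an absolute constant $c>0$ with the following property. For $\kappa\ge2$, $m,T\ge1$ and all sufficiently large $d$, every $m$-call learner has, on some instance,*

$$\mathbb E\,\mathrm{Regret}_T\ge c\min\Big\{T,\ (\kappa T)^{2/3}+\frac{\kappa T^{3/4}}{m^{1/4}}\Big\}.$$

The rate $T^{3/4}m^{-1/4}$ is known for Lipschitz costs (Weibel et al., 2026b; see also M. Sinha, 2026, and Aggarwal, 2026). Here we need the full factor $\kappa$ with costs of range at most $1$, so Appendix D.2 gives a complete proof.

## 6 Conclusion

We determined the minimax regret and the sample complexity of range-bounded convex optimization up to absolute constants. Without a Lipschitz bound, the dimension-free regret grows as $T^{2/3}$. With one linear optimization per round, the exponent is $3/4$, as it is for Lipschitz costs. Our lower bounds concern the worst body of a given asphericity. Particular bodies, such as the ball, admit smaller regret, and a characterization for each body remains open.

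# Appendix

## A Related Work

| Method | Regret | Work per round |
|---|---|---|
| Continuous exponential weights (Narayanan and Rakhlin, 2010; Bubeck, 2011) | $O(\sqrt{dT\log T})$ | Log-concave integration |
| Shrinking (Flaxman et al., 2005) with gradient descent | $O(\sqrt\kappa\,T^{3/4})$ | One projection |
| Shrinking with OCG (Hazan and Kale, 2012) | $O(\sqrt\kappa\,T^{7/8})$ | One linear optimization |
| **Theorem 4.3** | $O(\min\{\sqrt{dT},\ d^{1/4}\sqrt{\kappa T}\})$ | Convex program with log-concave integrals |
| **Theorem 3.3 and Remark 2.2** | $O((\kappa T)^{2/3})$ | One projection |
| **Theorem 3.3** | $O(\kappa T^{3/4})$ | One linear optimization |

*Table 1: Regret for convex costs of range at most $1$. Whenever a shrinking bound is below $T$, the corresponding new bound is smaller, up to constants.*

**OCO beyond Lipschitz costs.** FTRL with a $\nu$-self-concordant barrier (Abernethy et al., 2008) has regret $O(\sqrt{\nu T\log T})$ for range-bounded costs; see Rakhlin and Sridharan (2015) and Feldman (2016). This is dimension-free on the ball, but $\nu$ can be of order $d$ even when $\kappa$ is constant. Antonakopoulos et al. (2020) and Zhou et al. (2020) assume Lipschitz continuity relative to a supplied metric or regularizer.

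**Logarithmic losses.** On the simplex, Orseau et al. (2017) obtain $\tilde O(\sqrt{dT})$ regret, and Tsai et al. (2023) prove a $T^{2/3}$ rate for exponentiated gradient. Both use the form of the loss. Wu et al. (2022) prove a $T^{2/3}$ lower bound for probability assignment with certain Hilbert-ball classes. Their bound, like Theorem 5.1, rests on many rare events.

**Projection-free OCO.** The known guarantees assume bounded gradients, including those for exp-concave costs (Garber and Kretzu, 2023). Step 3 of Algorithm 1 is the fixed-step update studied by Weibel et al. (2026a). Mhammedi (2022) rescales points towards the origin to make them feasible. Algorithm 1 rescales points that are already feasible, in order to cancel the tracking error.

### A.1 Relation to Sarkar et al. (2026)

From Sarkar et al. (2026) we take the plan of the argument: a queue records the quantity that makes the surrogate costs steep, the subroutine's regret is bounded in terms of the queue, and a feasible benchmark bounds the queue in terms of that regret. There are two differences.

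1. Our constraint is built from the cost, and their gradients are parallel. No Lyapunov function is needed to weigh one against the other.
2. Their OCG bound scales with the largest Lipschitz constant, which suits a slowly increasing sequence. Our gradient sizes can jump, so we need the bounds of Theorem 2.1 and Appendix C.3, which depend on their sum.

Several other ingredients are known. Inequalities like (2) underlie offline radial methods (Renegar, 2016; Grimmer, 2018). Gradient clipping is standard in online learning (Cutkosky, 2019). The conjugate of the potential in Lemma 4.2(a) is, up to a constant, the entropic barrier (Bubeck and Eldan, 2015) of an enlarged body.

## B Proof of Theorem 2.1

Let $y_t=\arg\min_{\mathcal X}F_{t-1}$, so that $y_1=0$. Since $F_{t-1}$ is $1$-strongly convex,

$$F_t(y_t)-F_t(y_{t+1})\le\eta\langle\nabla_t,y_t-y_{t+1}\rangle-\tfrac12\|y_t-y_{t+1}\|^2\le\tfrac12\eta^2\|\nabla_t\|^2.\tag{5}$$

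**Lemma B.1.** *For every $t$, $F_{t-1}(z_t)-F_{t-1}(y_t)\le e_t^2/2$. Consequently $\|z_t-y_t\|\le e_t$.*

*Proof.* The second claim follows from the first by strong convexity. The first holds for $t=1$. If it holds for $t$, then (5) gives

$$F_t(z_t)-F_t(y_{t+1})\le\tfrac12e_t^2+\eta\|\nabla_t\|e_t+\tfrac12\eta^2\|\nabla_t\|^2=\tfrac12(e_t+\eta\|\nabla_t\|)^2.$$

Put $a=2\kappa\sqrt\sigma$ and $H(z)=F_t(z)-F_t(y_{t+1})$. In an inner step, convexity and the choice of $v$ give $\langle\nabla F_t(z),v-z\rangle\le-H(z)$. Since $\|v-z\|\le2\kappa$, the new point $z'$ satisfies

$$H(z')\le(1-\sigma)H(z)+\sigma a^2/2.$$

For every $b\ge0$,

$$(1-\sigma)(a+b)^2+\sigma a^2=a^2+2(1-\sigma)ab+(1-\sigma)b^2\le\big(a+(1-\sigma/2)b\big)^2.$$

Applying this $m$ times, starting from $b=b_t+\eta\|\nabla_t\|$, gives $H(z_{t+1})\le e_{t+1}^2/2$. ∎

For $u\in\mathcal X$, write

$$\sum_t\langle\nabla_t,x_t-u\rangle=\underbrace{\sum_t\langle\nabla_t,x_t-y_t\rangle}_{(A)}+\underbrace{\sum_t\langle\nabla_t,y_t-u\rangle}_{(B)}.$$

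**Bounding term (A).** We have $x_t=z_t-e_tx_t$. Lemma B.1 and (2) give

$$\langle\nabla_t,x_t-y_t\rangle=\langle\nabla_t,z_t-y_t\rangle-e_t\langle\nabla_t,x_t\rangle\le e_t\|\nabla_t\|-e_t(\|\nabla_t\|-1)=e_t.$$

Let $q=(1-\sigma/2)^m$. Then $1/q\ge1+m\sigma/2$, so $q/(1-q)\le2/(m\sigma)$. Unrolling the recursion for $b_t$ yields

$$(A)\le2\kappa\sqrt\sigma\,T+\frac{2\eta}{m\sigma}\sum_t\|\nabla_t\|.$$

**Bounding term (B).** Inequality (5) can be written as

$$F_t(y_{t+1})\ge F_{t-1}(y_t)+\eta\langle\nabla_t,y_t\rangle-\tfrac12\eta^2\|\nabla_t\|^2.$$

Sum over $t$, and use $F_0(y_1)=0$ and $F_T(y_{T+1})\le F_T(u)$. This gives $(B)\le\kappa^2/(2\eta)+\frac\eta2\sum_t\|\nabla_t\|^2$, which completes the proof. ∎

## C Proofs for Multi-scale FTRL

### C.1 A supporting lemma

We use two classical facts; see Brazitikos et al. (2014). First, a linear image of a log-concave random vector is log-concave. Second, by Borell's lemma there is an absolute constant $K'\ge1$ such that every real log-concave $W$ satisfies $(\mathbb E|W|^k)^{1/k}\le K'k\,\mathbb E|W|$ for all $k\ge1$.

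**Lemma C.1.** *Let $K=8eK'$. If $W$ is log-concave, $\mathbb EW=0$ and $\mathbb EW^+\le2$, then $\log\mathbb Ee^{\lambda W}\le K^2\lambda^2/2$ for $|\lambda|\le1/K$.*

*Proof.* We have $\mathbb E|W|=2\mathbb EW^+\le4$. Since $k^k/k!\le e^k$,

$$\mathbb Ee^{\lambda W}\le1+\sum_{k\ge2}(K|\lambda|/2)^k\le1+K^2\lambda^2/2.\qquad∎$$

### C.2 Proof of Lemma 4.2

**Part (a).** Let $\mathcal X'=(1+1/A)\mathcal X$ and

$$\Phi(\theta)=\log\Big(\frac1{\mathrm{vol}(\mathcal X')}\int_{\mathcal X'}e^{\langle\theta,y\rangle}dy\Big).$$

This function is smooth and convex, and $\Phi(0)=0$.

For $u\in\mathcal X$, the set $u+\mathcal X/A$ lies in $\mathcal X'$. It has centroid $u$ and volume $(1+A)^{-d}\,\mathrm{vol}(\mathcal X')$. Restricting the integral to this set and applying Jensen's inequality proves (i).

For (ii), let $Y$ have density proportional to $e^{\langle\theta,y\rangle}$ on $\mathcal X'$. It is log-concave with mean $\nabla\Phi(\theta)=x$. Put $W=\langle g,Y-x\rangle$. Then

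$$W\le(1+1/A)h(g)-\langle g,x\rangle\le1+h(g)/A\le2.$$

The left side of (ii) equals $\log\mathbb Ee^{-\lambda W}$, so Lemma C.1 applies.

**Part (b).** Let $a=d/\kappa^2$, and define

$$U_\theta(y)=\max_{p\in\mathcal X}\Big\{\langle\theta,p\rangle-\frac a2\|p\|^2-\frac{A^2}2\|y-p\|^2\Big\},$$

$$Z(\theta)=\int_{\mathbb R^d}e^{U_\theta(y)}dy,\qquad\Phi(\theta)=\log\frac{Z(\theta)}{Z(0)}.$$

Since $U_\theta(y)$ is convex in $\theta$, Hölder's inequality shows that $\Phi$ is convex. The expression in braces is jointly concave in $(y,p)$, so $U_\theta$ is concave in $y$. Let $Y$ have density $e^{U_\theta}/Z(\theta)$. Then $Y$ is log-concave, and it has Gaussian tails because $\mathcal X$ is bounded.

*Property (i).* Choosing $p=u$ gives

$$Z(\theta)\ge e^{\langle\theta,u\rangle-a\kappa^2/2}\,(2\pi/A^2)^{d/2}.$$

Maximizing over all $p\in\mathbb R^d$ gives $U_0(y)\le-\frac{aA^2}{2(a+A^2)}\|y\|^2$. Hence

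$$Z(0)\le(2\pi/A^2)^{d/2}(1+A^2/a)^{d/2}.$$

Dividing the two bounds proves (i).

*Property (ii).* For any vector $v$, completing the square gives

$$U_{\theta+v}(y-v/A^2)=U_\theta(y)+\langle v,y\rangle-\frac{\|v\|^2}{2A^2}.$$

Exponentiating and integrating over $y$, we obtain

$$\Phi(\theta+v)-\Phi(\theta)=\log\mathbb Ee^{\langle v,Y\rangle}-\frac{\|v\|^2}{2A^2}.\tag{6}$$

Thus $\Phi$ is smooth and $x=\nabla\Phi(\theta)=\mathbb EY$. With $W=\langle g,Y-x\rangle$, identity (6) bounds the left side of (ii) by $\log\mathbb Ee^{-\lambda W}$. By Lemma C.1, it remains to show that $\mathbb EW^+\le2$.

Let $p(y)$ be the unique maximizer in the definition of $U_\theta(y)$. Using this same point at $y+v$ gives

$$U_\theta(y+v)\ge U_\theta(y)-A^2\langle y-p(y),v\rangle-\frac{A^2}2\|v\|^2.$$

Take $v=-sg/A^2$, exponentiate, and integrate. For $S=\langle g,Y-p(Y)\rangle$ we get

$$\mathbb Ee^{sS}\le e^{s^2\|g\|^2/(2A^2)}\le e^{s^2/2}\qquad\text{for all }s\in\mathbb R.$$

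Expanding at $s=0$ shows that $\mathbb ES=0$ and $\mathbb ES^2\le1$. Since $p(Y)\in\mathcal X$ and $g$ is admissible at $x$,

$$W=\langle g,p(Y)-x\rangle+S\le1+S.$$

Therefore $\mathbb EW^+\le1+\mathbb E|S|\le2$. ∎

### C.3 Proof of Theorem 4.3

In both versions the claim is $\mathrm{Regret}_T\le5K^2\epsilon T$. We may assume $\epsilon\le1/K$, since otherwise the claim is trivial.

**Range of the regularizer.** We have $\psi_j\ge-\Phi_j(0)=0$. By Definition 4.1(i) and Lemma 4.2, $\psi_j\le d(1+j)$ on $\mathcal X$. This also holds for $\psi_0(x)=A_0^2\|x\|^2/2\le d/2$ in version (b). Hence

$$0\le\sum_{j=0}^J2^{-j}\psi_j\le4d\quad\text{on }\mathcal X.\tag{7}$$

**One round.** Each $\psi_j$ is closed, convex, and finite on $\mathcal X$, which has nonempty interior. So the minimizer $x_t$ exists, and the subdifferential sum rule gives vectors $\theta_j\in\partial\psi_j(x_t)$ with

$$\Big\langle\eta\sum_{\tau<t}\nabla_\tau+\sum_j2^{-j}\theta_j,\ u-x_t\Big\rangle\ge0\qquad\text{for all }u\in\mathcal X.$$

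By conjugacy, $x_t=\nabla\Phi_j(\theta_j)$ and $\psi_j(x_t)=\langle\theta_j,x_t\rangle-\Phi_j(\theta_j)$.

Fix one index $j\le J$. The subgradient inequalities for the other indices give

$$F_{t-1}(u)-F_{t-1}(x_t)\ge2^{-j}\big(\psi_j(u)-\psi_j(x_t)-\langle\theta_j,u-x_t\rangle\big).$$

Put $\lambda=2^j\eta$, and substitute $\psi_j(u)\ge\langle\theta_j-\lambda\nabla_t,u\rangle-\Phi_j(\theta_j-\lambda\nabla_t)$. This yields

$$\min_{\mathcal X}F_t\ge\min_{\mathcal X}F_{t-1}+\eta\langle\nabla_t,x_t\rangle-s_t,\tag{8}$$

where

$$s_t=2^{-j}\big(\Phi_j(\theta_j-\lambda\nabla_t)-\Phi_j(\theta_j)+\lambda\langle\nabla_t,x_t\rangle\big).$$

**Choosing the scale.** We choose $j$ according to $N_t=N(\nabla_t)\le C$.

- If $N_t>A_0$, take $j=\lceil\log_2(N_t/A_0)\rceil\in\{1,\dots,J\}$. Then $N_t\le2^jA_0\le2N_t$, so $\lambda\le2\epsilon N_t\le1/K$. Definition 4.1(ii) gives $s_t\le K^2\eta\lambda/2\le K^2\eta\epsilon N_t$.
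- If $N_t\le A_0$ in version (a), take $j=0$. Then $\lambda=\eta=\epsilon\le1/K$, and $s_t\le K^2\eta\epsilon/2$.
- If $N_t\le A_0$ in version (b), take $j=0$. Then $s_t=\eta^2N_t^2/(2A_0^2)\le\eta\epsilon N_t/2$.

In every case $s_t\le K^2\eta\epsilon(1+N_t)$.

**Summing.** Sum (8) over $t$, and use (7) and $d/\eta=\epsilon T$:

$$\mathrm{Regret}'_T\le4\epsilon T+K^2\epsilon\,\big(T+Q(T)\big).$$

Lemma 3.4 with $\beta=(4+K^2)\epsilon$ gives

$$\mathrm{Regret}_T\le(16+4K^2+6K)\,\epsilon T\le5K^2\epsilon T.\qquad∎$$

## D Proofs of the Lower Bounds

### D.1 Proof of Theorem 5.1

**The instance.** Write $x=(s,z)\in\mathbb R\times\mathbb R^{d-1}$, and let

$$\mathcal X=\big\{(s,z)\in\kappa\mathcal B:\ |s|+\|z\|_\infty\le3/2\big\}.$$

This set contains $\mathcal B$, because $\sqrt2<3/2$. Put $u=3/2-s$. On $\mathcal X$ we have $|z_i|\le u\le3$. Set

$$n=\min\{d-1,\ T,\ \lfloor(\kappa T)^{2/3}\rfloor\},\qquad\delta=\min\Big\{1,\frac\kappa{2\sqrt n}\Big\},\qquad\Delta=\sqrt{\frac n{8T\delta}}.$$

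Since $n\le T$ and $n^{3/2}\le\kappa T$, we have $n\le2T\delta$. Thus $\Delta\le1/2$.

For $\omega\in\{\pm1\}^n$, define a random cost as follows. With probability $1-\delta$, it is $u/2$. For each $i\le n$ and $\tau\in\{\pm1\}$, with probability $\delta(1+\tau\omega_i\Delta)/(2n)$, it is

$$\frac u2+\Big(1-\frac{u+\tau z_i}{2\delta}\Big)^+.$$

These costs are convex and piecewise linear, with values in $[0,5/2]$. We multiply them by $2/5$ at the end.

**The risk.** Using $(1-y)^+=1-y+(y-1)^+$, the mean cost is

$$F_\omega(x)=\delta-\frac{\delta\Delta}{2n}\sum_{i\le n}\frac{\omega_iz_i}\delta+\frac\delta{2n}\sum_{i\le n}\sum_{\tau=\pm1}(1+\tau\omega_i\Delta)\Big(\frac{u+\tau z_i}{2\delta}-1\Big)^+.$$

Since $u+|z_i|\ge2|z_i|$ and $1-\Delta\ge\Delta$, the sum over $\tau$ is at least $\Delta(|z_i|/\delta-1)^+$. Let $\xi_i$ be $z_i/\delta$ clipped to $[-1,1]$. Then

$$F_\omega(x)\ge\delta-\frac{\delta\Delta}{2n}\sum_{i\le n}\omega_i\xi_i.$$

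Consider the point with $u=\delta$, with $z_i=\delta\omega_i$ for $i\le n$, and with all other $z_i$ zero. Its squared norm is at most $9/4+\kappa^2/4\le\kappa^2$, so it lies in $\mathcal X$. Its risk is $\delta-\delta\Delta/2$. Hence

$$F_\omega(x)-\min_{\mathcal X}F_\omega\ge\frac{\delta\Delta}{2n}\sum_{i\le n}(1-\omega_i\xi_i).\tag{9}$$

**Testing.** We apply Assouad's argument with $\omega$ uniform. The Kullback–Leibler divergence between the laws of the $T$ samples under two sign vectors that differ in one coordinate is

$$\frac{T\delta\Delta}n\log\frac{1+\Delta}{1-\Delta}\le\frac{4T\delta\Delta^2}n=\frac12.$$

By Pinsker's inequality, their total variation distance is at most $1/2$. Thus the output of any learner satisfies $\mathbb E[\omega_i\xi_i]\le1/2$ for every $i$. By (9) and the rescaling, some $\omega$ gives expected excess risk at least

$$\frac25\cdot\frac{\delta\Delta}4\ge\frac{\sqrt{n\delta T}}{30\,T}.$$

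**The rate.** It remains to check that $n\delta T\ge\mathcal R(T,d,\kappa)^2/4$. Note that $n\delta=\min\{n,\kappa\sqrt n/2\}$.

- If $n=d-1$, then $n\ge d/2$, so $n\delta\ge\min\{d,\kappa\sqrt d\}/4$.
- If $n=T$, then $\kappa\ge\sqrt T$, so $n\delta\ge T/2$.
- Otherwise $n=\lfloor\bar n\rfloor<T$, where $\bar n=(\kappa T)^{2/3}$. Then $\kappa^2<T$, so $\bar n\ge\kappa^2$. Since $n\ge\bar n/2$, we get $n\delta T\ge\kappa\sqrt{\bar n}\,T/4=(\kappa T)^{4/3}/4$. ∎

### D.2 Proof of Theorem 5.3

For $d\ge T+1$, Theorem 5.1 gives the lower bound $\min\{T,(\kappa T)^{2/3}\}/60$. If $m>T$, this suffices, because

$$\min\{T,\kappa T^{3/4}m^{-1/4}\}\le\min\{T,\kappa\sqrt T\}\le\min\{T,(\kappa T)^{2/3}\}.$$

So let $m\le T$. Put $S=mT$ and $\rho=\min\{1,\kappa/(4S^{1/4})\}$. It is enough to prove a lower bound of $\rho T/32$. As in M. Sinha (2026) and Aggarwal (2026), we keep one comparator ahead of all the points that the learner can certify as feasible.

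**The instance.** Let $L=\lceil\sqrt{T/m}\rceil$, $n=\lceil T/L\rceil$ and $w=mL$. Then $n,w\le\min\{S,2\sqrt S\}$. Let $a_0,\dots,a_n,u_1,\dots,u_{S+1}$ be distinct standard basis vectors of $\mathbb R^d$, chosen uniformly at random. There are at most $4S$ of them.

Set $\zeta=\rho/(8(S+1))$. For $k\le S+1$, let $i(k)=\min\{n,\lceil k/w\rceil\}$, and define

$$\bar v_k=\frac32a_0+\rho\sum_{i=1}^{i(k)}a_i+\rho\sqrt w\,u_k,\qquad v_k=(1-k\zeta)\,\bar v_k,$$

$$\mathcal X_k=\mathrm{conv}\big(\mathcal B\cup\{v_1,\dots,v_k\}\big).$$

Since $\|\bar v_k\|^2\le9/4+\rho^2(n+w)\le\kappa^2$, each $\mathcal X_k$ lies between $\mathcal B$ and $\kappa\mathcal B$. The decision set is $\mathcal X=\mathcal X_{S+1}$.

On round $t$, with $i=i(mt)$, the cost is $f_t(x)=\langle g_t,x\rangle/4$, where

$$g_t=-a_0-\frac12a_i+\frac1{2\sqrt w}\sum_{k\le mt:\ i(k)=i}u_k.$$

We have $\|g_t\|\le3/2$, and

$$\langle g_t,\bar v_k\rangle=\begin{cases}-3/2,&k\le mt,\\-3/2-\rho/2,&k>mt.\end{cases}$$

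Thus $|\langle g_t,\cdot\rangle|\le2$ on $\mathcal X$, and Assumption 3.1 holds. Moreover,

$$f_t\ge-\frac38\ \text{ on }\mathcal X_{mt},\qquad f_t(v_{S+1})\le-\frac38-\frac\rho{16}.\tag{10}$$

**The oracle.** We may assume that the learner makes exactly $m$ calls before each action, and that each call asks to maximize $\langle c,\cdot\rangle$ for a unit vector $c$. The oracle for $\mathcal X_j$ returns the first maximizer in the list $c,v_1,\dots,v_j$.

Consider a *reference run* in which the $k$-th call is answered by the oracle for $\mathcal X_k$. Its $k$-th query $c_k$ depends only on the learner's random seed and on the basis vectors that occur in $v_1,\dots,v_{k-1}$. Indeed, the costs of earlier rounds involve no others. Call the remaining chosen basis vectors *hidden at step $k$*.

Let $\tau=\zeta/(4S)$. Let $\mathcal E$ be the event that $|\langle c_k,e\rangle|\le\tau$ for every $k\le S$ and every $e$ hidden at step $k$. Given the seed and the revealed vectors, each hidden vector is uniform among at least $d-4S$ basis vectors. A unit vector has at most $\tau^{-2}$ coordinates of magnitude above $\tau$. Hence, for large $d$,

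$$\Pr(\mathcal E^c)\le\frac{4S^2}{\tau^2(d-4S)}\le\frac\rho{64}.$$

**Later vertices are never returned.** Suppose that $\mathcal E$ holds, and let $l>k$. The vector $\bar v_l-\bar v_k$ involves only basis vectors hidden at step $k$, so

$$|\langle c_k,\bar v_l-\bar v_k\rangle|\le\tau(n+2\sqrt w)\le3S\tau<\zeta.$$

If $\langle c_k,v_l\rangle<1$, then $c_k$ is a strictly better answer than $v_l$. Otherwise $y=\langle c_k,\bar v_l\rangle\ge1$, and

$$\langle c_k,v_k\rangle>(1-k\zeta)y-\zeta\ge(1-l\zeta)y=\langle c_k,v_l\rangle.$$

In both cases $v_l$ is not a maximizer. So the oracles for all the sets $\mathcal X_j$ with $j\ge k$ give the same answer to $c_k$.

**The regret.** By induction, on $\mathcal E$ the run on $\mathcal X$ coincides with the reference run. The run on $\mathcal X_{mt}$ also coincides with it, up to and including the action $x_t$.

The learner is almost surely feasible on each of the finitely many instances involved. Hence $x_t\in\mathcal X_{mt}$ for all $t$, almost surely on $\mathcal E$. By (10), the regret is at least $\rho T/16$ on $\mathcal E$, and it is at least $-T$ otherwise. Therefore

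$$\mathbb E\,\mathrm{Regret}_T\ge\frac{\rho T}{16}-\frac\rho{64}\Big(T+\frac{\rho T}{16}\Big)\ge\frac{\rho T}{32}.$$

Some fixed choice of the basis vectors attains this bound. ∎
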